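# Starting From the Empty Volume: Global Convergence of Distribution Matching for Balanced Molecules in High-Noise Cryo-EM

Claude

*Autonomous unpublished manuscript*

***Abstract*—CryoGAN reconstructs a molecule from cryo-electron microscopy (cryo-EM) images by minimizing a nonconvex loss from a volume filled with zeros. We prove that an almost empty start can lead to the true structure, and we determine how empty it must be. We use the bandlimited shell model with uniform poses and white Gaussian noise of level σ → ∞, without shifts or varying optics. The molecule is assumed to be balanced: its radial profiles are orthonormal up to an error o(1/log σ). Gradient flow starts from a Gaussian volume of amplitude $\sigma^{-\kappa}$. For every fixed bandlimit L ≥ 3, it converges to the true structure, up to rotation and reflection, with probability tending to one if and only if κ > 416/55. This holds for smooth f-divergences and for a gradient-penalized loss, with the discriminator optimized exactly. It also holds for the likelihood of n ≥ σ⁸ images, up to an error of order σ³/√n. Gaussian random molecules with many shells are balanced. Any molecule with linearly independent radial profiles, at any noise level, can be brought into this setting by filtering the images and adding noise.**

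***Index Terms*—Single-particle cryo-EM, distribution matching, maximum likelihood, ab initio reconstruction, nonconvex optimization, frequency marching.**

## I. Introduction

In single-particle cryo-EM, a 3D density has to be inferred from very noisy projections whose poses are unknown. Practical methods do this by local optimization, either of a marginal likelihood [2], [3] or of an adversarial loss [1]. These objectives are nonconvex, and the algorithms are only guaranteed to reach a local optimum [4].

Gupta, McCann, Donati, and Unser [1] observed that their adversarial method, CryoGAN, needs no initial model. Started from the zero volume, it produces a coarse shape and then adds detail. Their theory describes the volumes that match the data distribution exactly. As they point out, it does not say whether descent finds one.

There is a concrete reason for doubt. At high noise, the loss enforces the second moment of the images long before the third. The second moment leaves one orthogonal matrix free in each harmonic band [5]. Once a band has reached its full size, the determinant of that matrix cannot change without crossing a large barrier.

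We show that a nearly empty start avoids this obstacle. While a band is still small, the third moment imprints on it an orientation inherited from the lower bands. The second moment then amplifies this imprint, which is correct provided that it outweighs the initial condition.

### A. Contributions and Outline

Our results concern gradient flow in the bandlimited shell model with uniform poses and strong white noise. They are:

1. a global convergence theorem for balanced molecules, from a start that does not depend on the data;
2. the exact threshold $\sigma^{-416/55}$ on the size of that start, which is the same for all bandlimits $L\ge3$ and all the losses that we consider;
3. recovery guarantees for Gaussian random molecules with many shells and, after a preprocessing, for all molecules with linearly independent radial profiles.

Section II reviews earlier work and Section III sets up the model. The results are stated in Section IV, explained in Section V, and discussed in Section VI. The proofs are in the Appendix.

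## II. Related Works

**Identifiability and Moment Inversion.** Uniqueness from the law of the projections is studied in [1], [6], and uniqueness from its moments in [5], [7]. Frequency marching, which recovers a volume from low to high frequencies, was proposed as a refinement scheme in [8] and analyzed without projections in [7], [9]. Balanov *et al.* [10] recently proved that three projected moments determine a generic volume under a shell-separation condition, through an explicit sequence of linear systems. They also discuss an earlier construction under a full-rank condition. We use the same third-order coupling between bands. In those works, the marching order is imposed by the algorithm. Here it has to emerge from descent on a single loss.

**Likelihood Landscapes.** The closest works are those of Fan *et al.* [11], [13] and Katsevich and Bandeira [12]. They expand the likelihood in powers of $1/\sigma$ and relate its critical points to successive moment problems. For cryo-EM, [13] identifies the scales of the Fisher information. For multi-reference alignment, spurious optima are constructed in [11], [13], and local convergence rates are obtained in [14]. Our Lemmas 3 and 4 adapt the expansions and the local analysis of [11]–[13]. We know of no earlier guarantee that descent on the cryo-EM likelihood reaches the true structure from an uninformed start.

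**Small Initialization.** Small starts have been analyzed for two-component Gaussian mixtures [15] and for matrix factorization [16]–[18], where modes are learned one after another. The logistic curve (14) below is familiar from [16]. That learned features can drive the learning of later ones is the staircase effect of [19]. In matrix factorization, all orthogonal factors are equally good. In our problem, these factors are the unknowns.

## III. Single-Particle Cryo-EM

### A. Image-Formation Model

We use the shell model of [7], [13]. The Fourier transform of the volume, in its real (Hartley) form, is sampled on $S$ spheres and written as

$$x(u)=\sum_{\ell=0}^L A_\ell Y_\ell(u)\in\mathbb R^S,\qquad u\in\mathbb S^2 .\tag{1}$$

The vector $Y_\ell$ collects the real spherical harmonics of degree $\ell$, orthonormal for the uniform probability measure, with $Y_1(u)=\sqrt3\,u$. We call $A_\ell\in\mathbb R^{S\times(2\ell+1)}$ the $\ell$th *band* and its columns the *radial profiles*. All finite-dimensional norms $|\cdot|$ are Euclidean.

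For $R\in O(3)$, we have $Y_\ell(Ru)=D_\ell(R)Y_\ell(u)$ with $D_\ell(R)$ orthogonal. Thus $x\circ R$ has bands $A_\ell D_\ell(R)$. We denote the $O(3)$-orbit of $x$ by $[x]$.

By the slice theorem, an image is

$$y=H_Rx+\sigma z,\qquad (H_Rx)(\psi)=x\big(R(\cos\psi,\sin\psi,0)^\top\big).\tag{2}$$

It lies in the space of $\mathbb R^S$-valued trigonometric polynomials of degree at most $L$, with the mean-square norm. The noise $z$ is standard Gaussian in this space, and $R$ is independent of $z$ and uniform on $SO(3)$. The density $p_x$ of $y$ depends only on $[x]$. The true volume is $x^*$, and a star marks the quantities attached to it.

### B. Distribution-Matching Losses

We consider three kinds of loss.

**(L1)** *Divergences.* Here $\mathcal L(x)=\int f(p_x/p_*)\,p_*$, where $f$ is smooth and convex on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f''(1)=1$. The function $f$ and each of its derivatives are bounded by a polynomial in $t$ and $1/t$. Up to normalization, this includes the Kullback–Leibler divergence, the Jensen–Shannon loss of the original GAN, and the usual smooth $f$-GAN losses [20].

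**(L2)** *A gradient-penalized loss,* of the Sobolev type [21]:
$$\mathcal L(x)=\sup_\phi\Big\{\mathbb E_{p_*}\phi-\mathbb E_{p_x}\phi-\tfrac{\sigma^2}4\,\mathbb E\,|\nabla\phi(A_0^*+\sigma z)|^2\Big\}.$$
The penalty is evaluated on the mean image plus noise.

**(L3)** *The sample likelihood.* Here $\mathcal L(x)=\frac1n\sum_{i=1}^n\log\big(p_*(y_i)/p_x(y_i)\big)$ for $n\ge\sigma^8$ independent images. The numerator only contributes a constant.

Each loss is smooth, bounded below, and $O(3)$-invariant.

### C. Problem Statement

An exact gradient flow started at zero remains spherically symmetric, so a perturbation is necessary. In CryoGAN, sampling supplies one. We take a standard Gaussian volume $\xi$, independent of the data, and study

$$\dot x=-\sigma^4\nabla\mathcal L(x),\qquad x(0)=\sigma^{-\kappa}\xi .\tag{3}$$

The factor $\sigma^4$ only sets the unit of time. The final error is
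$$\mathrm{err}=\limsup_{t\to\infty}\ \operatorname{dist}(x(t),[x^*]).$$

## IV. Recovery From the Empty Volume

Let $N=L(L+2)$, and let $\mathbf A^*=[A_1^*\ \cdots\ A_L^*]\in\mathbb R^{S\times N}$. Define the *imbalance*
$$\delta=|\mathbf A^{*\top}\mathbf A^*-I_N|.$$
We make the following assumptions:

1. $L\ge3$, $S\ge N$, and $\kappa>0$ are fixed, while $\sigma\to\infty$;
2. the volume $x^*$, which may depend on $\sigma$, is bounded and *balanced*, meaning that $\delta\log\sigma\to0$.

Assumption 2 says that the molecule has nearly equal and uncorrelated power in all nonconstant angular modes. The common power is set to one by rescaling $\sigma$. The corollaries below give two ways in which the assumption arises.

**Theorem 1:** *Under Assumptions 1 and 2, the following hold for the flow (3) with any of the losses (L1)–(L3).*

*(a) Let $\kappa>416/55$. For (L1) and (L2), $\mathbb P(\mathrm{err}=0)\to1$. For (L3), $\mathrm{err}=O_{\mathbb P}(\sigma^3/\sqrt n)$. In all cases, there is a constant $C$ such that $\sup_{t\ge C\log\sigma}\operatorname{dist}(x(t),[x^*])\to0$ in probability.*

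*(b) Let $\kappa\le416/55$. Then $\liminf\mathbb P(\mathrm{err}\ge1)>0$. If $\kappa\le2$, this lower limit is at least $1-2^{1-L}$.*

Part (b) shows that part (a) does not come from a benign landscape. For the same molecule and the same loss, a start that is small but not small enough usually fails. The rate $\sigma^3/\sqrt n$ matches the scale of the Fisher information found in [13].

The first corollary concerns molecules with independent Gaussian coefficients and a radial power spectrum, as in the prior of [2].

**Corollary 1:** *Fix $L\ge3$ and $\kappa>416/55$, and let $\sigma\to\infty$. Let the coefficients of $x^*$ be independent centered Gaussians, with variance $\tau_i^2$ on shell $i$. Suppose that*
$$\textstyle\sum_i\tau_i^2=1,\qquad \sum_i\tau_i^4=o(1/\log^2\sigma),\qquad S=\sigma^{o(1)}.$$
*Then $\mathbb P(\mathrm{err}=0)\to1$ for (L1) and (L2).*

For instance, $\log^3\sigma$ shells of equal power suffice.

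Next, let $x^*$ be a fixed molecule with $\operatorname{rank}\mathbf A^*=N$, imaged at any known noise level $\sigma_0$. The covariance of $y(\psi)$ is $\mathbf A^*\mathbf A^{*\top}+(2L+1)\sigma_0^2I$. The data therefore determine a whitening filter $\Psi\in\mathbb R^{N\times S}$, with rows in the range of $\mathbf A^*$, such that $\Psi\mathbf A^*\mathbf A^{*\top}\Psi^\top=I$. We *equalize* the images by applying $\Psi$ across shells and adding Gaussian noise of shell covariance $\sigma^2I-\sigma_0^2\Psi\Psi^\top$.

**Corollary 2:** *Let $L\ge3$, $\operatorname{rank}\mathbf A^*=N$, and $\kappa>416/55$. Run (3) with (L1) or (L2) on the equalized images. Apply the pseudoinverse of $\Psi$ to the bands $\ell\ge1$, and take the mean image as band $0$. With probability tending to one as $\sigma\to\infty$, the resulting volume converges to $[x^*]$.*

The rank condition holds for almost every molecule when $S\ge N$.

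## V. The Implicit Coarse-to-Fine Cascade

We outline the mechanism before proving it. Near zero, the second moment makes band $\ell$ grow at a rate $\lambda_\ell$. The geometry of projection orders these rates:
$$\lambda_1=\tfrac12>\lambda_2=\tfrac{11}{32}>\lambda_3=\tfrac{17}{64}>\cdots .$$
Band 1 therefore appears first, at time $2\kappa\log\sigma$. It comes with a random matrix in $O(3)$. This is harmless, since it only selects the pose and hand of the reconstruction.

Once bands $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$ are present, the third moment drives band $\ell$ with a force of size $\sigma^{-2}$. In the frame selected by band 1, this force is the true band multiplied by a positive-definite matrix. The second moment amplifies any seed to its orthogonal polar factor, and the polar factor of a positive-definite matrix is the identity. Band $\ell$ thus appears in the correct orientation.

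The seed competes with the initial condition, which would reach full size at time $(\kappa/\lambda_\ell)\log\sigma$. The closest race is in band 3, where the seed wins exactly when

$$\frac{\kappa}{\lambda_1}+\frac2{\lambda_2}+\frac2{\lambda_3}<\frac{\kappa}{\lambda_3},\qquad\text{that is,}\qquad \kappa>\frac{416}{55}.\tag{4}$$

## VI. Discussion

### A. CryoGAN and Theorem 1

In [1], the zero start is presented as a convenience, and a multiresolution schedule is proposed for future work. In our model, the size of the start decides between success and failure, and a schedule in angular frequency arises without being imposed. The number of bands does not affect the required exponent.

Theorem 1 does not cover the CryoGAN implementation itself. We use continuous time and an exact discriminator. Neither the Wasserstein distance nor the particular penalty of [1] is among our losses.

### B. Future Improvements

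Our constants depend on $L$. The condition $S\ge L(L+2)$ corresponds to an angular resolution that is coarse compared with the radial one. Real molecules need not be balanced, and equalization discards signal. It would be valuable to remove these restrictions and to allow shifts, varying optics, and nonuniform poses. We also do not know the least sample size for which (a) holds. Moment inversion needs only $n\gg\sigma^6$ in the model of [10].

## Appendix: A Proof of Theorem 1

We first expand the loss and study it near the true orbit. We then follow the trajectory from zero through a chain of saddles, and finally combine the two analyses.

### A. Notations and Preliminaries

Subtracting the mean image $A_0^*$ from all images leaves the losses unchanged. We therefore write $x=(a,A_1,\dots,A_L)$ with $a=A_0-A_0^*$, so that $a^*=0$ and $a(0)$ is bounded. Band indices now run over $1,\dots,L$.

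Let $U=[U_1\cdots U_L]$ be the polar factor of $\mathbf A^*$. Then $U^\top U=I$ and $A_\ell^*=U_\ell+O(\delta)$. After an orthogonal change of shell coordinates, $U$ does not depend on $\sigma$. We put
$$\Pi_\ell=U_\ell U_\ell^\top,\quad K_\ell=A_\ell A_\ell^\top,\quad \eta=\sigma^{-2},\quad \ell^-=\lfloor\ell/2\rfloor,\quad \ell^+=\lceil\ell/2\rceil,$$
and $m_r=\max_{j\ge r}|A_j|$ for real $r>0$. Constants $c,C>0$ do not depend on $\sigma$ and are uniform for $x$ in a fixed bounded set.

Let $M_k(x)=\mathbb E_R(H_Rx)^{\otimes k}$ and $\Delta M_k=M_k(x)-M_k(x^*)$. With $P_\ell$ the Legendre polynomials, the addition theorem gives
$$M_1=a,\qquad M_2(\psi,\psi')=aa^\top+\textstyle\sum_\ell K_\ell\,P_\ell(\cos(\psi-\psi')).$$

The moment $M_{q+1}$ is a sum of terms that are multilinear in bands of degrees $\ell_0,\dots,\ell_q\ge0$. By the Clebsch–Gordan rule, such a term vanishes unless each degree is at most the sum of the others. By invariance under $-I$, it also vanishes unless the total degree is even. The first rule implies that

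$$|\partial M_{q+1}/\partial A_\ell|\le C\,m_{\ell/q}.\tag{5}$$

Set $c_k=1$ for (L1) and (L3), and $c_k=2/k$ for (L2). Define
$$G_{\ell j}=\frac1{2\pi}\int_0^{2\pi}P_\ell(\cos\psi)P_j(\cos\psi)\,d\psi,\qquad\lambda_\ell=G_{\ell\ell},\qquad\mu_\ell=\max_{j\ne\ell}G_{\ell j},$$
$$E=\tfrac14\sum_{\ell,j}G_{\ell j}\langle K_\ell-K_\ell^*,K_j-K_j^*\rangle,\qquad B_\ell=\sum_jG_{\ell j}(K_j^*-K_j),\qquad F_\ell=-\tfrac{c_3}{12}\nabla_{A_\ell}|\Delta M_3|^2 .$$
The Gram matrix $G$ is positive definite, and $-\nabla_{A_\ell}E=B_\ell A_\ell$.

**Lemma 1:** *We have $G_{\ell j}\ge0$ and $\mu_\ell<\lambda_\ell$. The sequence $\lambda_\ell$ is strictly decreasing and begins with $\frac12,\frac{11}{32},\frac{17}{64}$. For $\ell\ge4$, $\lambda_\ell/\lambda_{\ell^+}\le\frac{13}{18}$.*

*Proof:* Let $b_k=4^{-k}\binom{2k}k$, a strictly decreasing and strictly log-convex sequence. The nonzero Fourier coefficients of $P_\ell(\cos\psi)$ are
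$$\pi_{\ell m}=b_{(\ell-m)/2}\,b_{(\ell+m)/2},\qquad |m|\le\ell,\quad m\equiv\ell\pmod 2 .$$
They sum to one and increase strictly with $|m|$. We have $G_{\ell j}=\sum_m\pi_{\ell m}\pi_{jm}$, which vanishes for opposite parities.

Let $j<\ell$ have the same parity. Then $\pi_{\ell m}<\pi_{jm}$ on the support of $\pi_{j\cdot}$, so $G_{\ell j}<\lambda_j$. Moreover,
$$\lambda_\ell-G_{\ell j}=\sum_m(\pi_{\ell m}-\pi_{jm})(\pi_{\ell m}-\pi_{\ell j})>0,$$
because every term is nonnegative and the term $m=\ell$ is positive.

The numbers $\lambda_k=\sum_ib_i^2b_{k-i}^2$ are the Taylor coefficients of ${}_2F_1(\frac12,\frac12;1;\cdot)^2$. The symmetric square of the hypergeometric equation gives the classical recurrence
$$2(k+1)^3\lambda_{k+1}=(2k+1)(2k^2+2k+1)\lambda_k-2k^3\lambda_{k-1},\qquad\lambda_0=1,$$
and hence the stated values.

We claim that $v_k=\lambda_k/\lambda_{k-1}\le1-\frac2{3k}$ for $k\ge3$. This holds for $v_3=\frac{17}{22}$. If it holds for $k$, then $1/v_k\ge1+\frac2{3k}+\frac4{9k^2}$, and so
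$$2(k+1)^3v_{k+1}\le2k^3+\tfrac{14}3k^2+\tfrac{28}9k+1\le2(k+1)^3-\tfrac43(k+1)^2 .$$
This proves the claim and the monotonicity.

The ratio $\lambda_\ell/\lambda_{\ell^+}$ is then at most $\frac79\cdot\frac56$ for $\ell=4$, and at most $\frac56\cdot\frac{13}{15}=\frac{13}{18}$ for $\ell=5,6$. For $\ell\ge7$, we have $\sum_{\ell^+<k\le\ell}1/k\ge\frac15+\frac16+\frac17>\frac12$, so the ratio is at most $e^{-1/3}<\frac{13}{18}$. ∎

**Lemma 2:** *For $\ell\ge2$, there are a matrix $\Gamma_\ell$ with $\Gamma_\ell\Gamma_\ell^\top=I_{2\ell+1}$, a nonzero function $\vartheta_\ell(\psi_1,\psi_2,\psi_3)$, and a constant $\beta_\ell>0$ with the following properties. Suppose that $a=0$ and $A_j=U_jX_j$ for all $j$.*

*(i) The component of $M_3(x)$ along $U_\ell\otimes U_{\ell^-}\otimes U_{\ell^+}$, written as a matrix, is $\vartheta_\ell\,X_\ell\Gamma_\ell(X_{\ell^-}\otimes X_{\ell^+})^\top$.*

*(ii) If also $\delta=0$ and $X_j=0$ for $j>\ell^+$, then*
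$$U_\ell^\top F_\ell=\beta_\ell\,\Gamma_\ell(X_{\ell^-}\otimes X_{\ell^+})\Gamma_\ell^\top .$$

*Proof:* Evaluate $Y_\ell\otimes Y_{\ell^-}\otimes Y_{\ell^+}$ at three points of the rotated equator and average over $R$. The result is an invariant tensor. These tensors form a line, so the average is $\vartheta_\ell\Gamma_\ell$. Schur's lemma allows the normalization $\Gamma_\ell\Gamma_\ell^\top=I$.

When the three points coincide, one entry of the average is a nonzero multiple of $\int_{-1}^1P_\ell P_{\ell^-}P_{\ell^+}$. This integral is nonzero because $P_{\ell^-}P_{\ell^+}$ has degree exactly $\ell$. This proves (i).

For (ii), differentiate $M_3$ in band $\ell$, in a direction $U_\ell h$. The derivative is orthogonal to $M_3(x)$, which has no factor in the range of $U_\ell$. It involves two bands $i,j\le\ell^+$ with $i+j\ge\ell$ and $i+j+\ell$ even, which forces $\{i,j\}=\{\ell^-,\ell^+\}$. By (i) and the symmetry of $M_3$, its inner product with $M_3(x^*)$ is a fixed positive multiple of $\langle h\Gamma_\ell(X_{\ell^-}\otimes X_{\ell^+})^\top,\Gamma_\ell\rangle$. ∎

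### B. The Loss at High Noise

For (L3), all estimates below hold uniformly on a set of datasets of probability arbitrarily close to one. The constants depend on that probability. We fix an integer $J>\kappa+3$.

**Lemma 3:** *On bounded sets, the flow (3) takes the form*

$$\dot a=-c_1\sigma^2a+O(|a|+\sigma^{-1}),\qquad \dot A_\ell=B_\ell A_\ell+\eta F_\ell+e_\ell,\tag{6}$$

*where $|F_\ell|\le Cm_{\ell^+}$ and*

$$|e_\ell|\le C\Big[(|a|+\eta)|A_\ell|+\eta(|a|+\sigma^{-1})m_{\ell^+}+\sum_{q=3}^J\sigma^{-q-1}m_{\ell/q}+\sigma^{-J}\Big].\tag{7}$$

*Moreover, with $Q=\sum_{k=1}^3\sigma^{-k}|\Delta M_k|$ and $\sigma$ large,*

$$cQ^2-C\sigma^{-8}\le\mathcal L\le C(Q^2+\sigma^{-8}).\tag{8}$$

*Proof:* With respect to the standard Gaussian measure $\gamma$, the density of $y/\sigma$ is

$$\rho_x(z)=\mathbb E_R\,e^{\langle z,H_Rx\rangle/\sigma-|H_Rx|^2/2\sigma^2}=\sum_{k\ge0}\frac{\langle M_k(x),\mathrm{He}_k(z)\rangle}{k!\,\sigma^k},\tag{9}$$

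where $\mathrm{He}_k$ are the Hermite tensors. The functions $\rho_x$ and $1/\rho_x$, and each of their derivatives in $(x,1/\sigma)$, are bounded by $Ce^{C|z|}$. We may thus expand in $1/\sigma$ under the integrals, with remainders that can be differentiated in $x$. Put $g=\rho_x-\rho_*$. Its $k$th Hermite component has squared norm $\sigma^{-2k}|\Delta M_k|^2/k!$.

*Loss (L1).* The Taylor series of $f(\rho_x/\rho_*)\rho_*$ consists of $g^2/2$ and higher monomials $g^i(\rho_*-1)^j$ with $i\ge2$. The integral of a product of Hermite polynomials vanishes if the total degree is odd, or if one degree exceeds half of the total. Hence, to any finite order,
$$\mathcal L=\textstyle\sum_k\sigma^{-2k}\mathcal L_k,$$
where $\mathcal L_k$ is a polynomial in $M_1,\dots,M_k$. Since $M_1^*=0$, listing the partitions of 2, 4, and 6 gives
$$\begin{aligned}\mathcal L_1&=\tfrac{c_1}2|a|^2,\\ \mathcal L_2&=E+(\text{terms of degree at least two in }a),\\ \mathcal L_3&=\tfrac{c_3}{12}|\Delta M_3|^2+(\text{a polynomial in }M_2)+(\text{terms with a factor }a).\end{aligned}$$
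By (5), the term $k=q+1\ge4$ contributes $O(\sigma^{2-2q}m_{\ell/q})$ to $\dot A_\ell$, and $2-2q\le-q-1$. Together with $|\partial M_2/\partial A_\ell|\le C|A_\ell|$, this proves (6) and (7).

For (8), we use the following estimates, with norms taken in $L^p(\gamma)$:
$$\mathcal L=\tfrac12\|g\|_2^2+O(\sigma^{-1}\|g\|_4^2),\qquad cQ\le\|g\|_2\le\|g\|_4\le C(Q+\sigma^{-4}).$$

*Loss (L2).* The Gaussian Dirichlet form has eigenvalue $k$ on Hermite degree $k$. Therefore
$$\mathcal L=\sum_{k\ge1}\frac{c_k}{2\,k!}\,\sigma^{-2k}|\Delta M_k|^2,$$
and the same conclusions follow.

*Loss (L3).* This loss is the Kullback–Leibler case of (L1) plus $n^{-1/2}(V(x)-V(x^*))$, where $V$ is the centered and normalized empirical sum of $-\log\rho_x$. Expanding the logarithm of (9) gives

$$V=\sum_{k=1}^{J}\sigma^{-k}V_k(M_1,\dots,M_k)+\sigma^{-J-1}\widetilde V(x).\tag{10}$$

The coefficients of the polynomials $V_k$ have bounded variance, as does each derivative of $\widetilde V$. By the Markov and Sobolev inequalities, these coefficients and the $C^1$ norm of $\widetilde V$ are bounded with probability arbitrarily close to one.

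Since $\sigma^4n^{-1/2}\le1$, the bound (5) shows that the additional terms fit into (6) and (7). The value of the loss changes by at most $C\sigma^{-4}(Q+\sigma^{-4})$, which preserves (8). ∎

**Lemma 4:** *There is $d_0>0$ such that the following hold when $\sigma$ is large and $\operatorname{dist}(x,[x^*])\le d_0$.*

*(i) $\sum_{k\le3}|\Delta M_k|\ge c\operatorname{dist}(x,[x^*])$.*

*(ii) If $\nabla\mathcal L(x)=0$, then $x\in[x^*]$ for (L1) and (L2), and $\operatorname{dist}(x,[x^*])\le C\sigma^3/\sqrt n$ for (L3).*

*Proof:* After applying an element of $O(3)$, we can write
$$A_\ell=(A_\ell^*+h_\ell)e^{\Omega_\ell},$$
with $A_\ell^{*\top}h_\ell$ symmetric, $\Omega_\ell$ skew, and $\Omega_1=0$. We denote this volume by $x_v$, where $v=(a,h,\Omega)$ and $|v|\le Cd_0$. Set
$$|v|_\sigma=\sigma^{-1}|a|+\sigma^{-2}|h|+\sigma^{-3}|\Omega|.$$

The moment $M_2$ does not depend on $\Omega$. The differentials at $v=0$ satisfy
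$$dM_1[v]=a,\qquad|dM_2[v]|\ge c|h|,\qquad|dM_3[v]|\ge c|\Omega|-C(|a|+|h|).$$
By continuity, it suffices to check this for $\delta=0$. The second bound follows from the independence of the $P_\ell$ and from $|h_\ell U_\ell^\top+U_\ell h_\ell^\top|\ge|h_\ell|$. For the third, take $a=h=0$, and let $\ell\ge2$ be the least index with $\Omega_\ell\ne0$. By Lemma 2(i), one component of $dM_3[v]$ is $\vartheta_\ell\Omega_\ell\Gamma_\ell\neq0$. The differential of $(M_1,M_2,M_3)$ is thus uniformly injective, which proves (i).

For (ii), put $g_t=\rho_{x_{tv}}-\rho_*$ for $0\le t\le1$. By (9),
$$|\partial_tg_t|\le C|v|_\sigma e^{C|z|},\qquad|\partial_t^2g_t|\le C|v|\,|v|_\sigma e^{C|z|}.$$
The first three Hermite components of $\partial_tg_0$ have total norm at least $c|v|_\sigma$. For (L1), it follows that
$$\partial_t\mathcal L(x_{tv})\big|_{t=1}=\int f'\Big(1+\frac{g_1}{\rho_*}\Big)\partial_tg_1\,d\gamma=\|\partial_tg_0\|_2^2+O\big((|v|+\sigma^{-1})|v|_\sigma^2\big)\ge c|v|_\sigma^2,$$
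provided that $d_0$ is small. The same lower bound holds for (L2), where Hermite degree $k$ carries the weight $c_k$. At a critical point, we conclude that $v=0$.

For (L3), the expansion (10) adds at most $Cn^{-1/2}|v|_\sigma$ to this derivative. A critical point then has $|v|_\sigma\le Cn^{-1/2}$. ∎

### C. The Cascade of Bands

Let $E^\circ$ be $E$ with each $K_j^*$ replaced by $\Pi_j$. For $2\le k\le L+1$, let $E_k$ be the restriction of $E^\circ$ to the volumes whose bands $j\ge k$ vanish. Define
$$\mathcal F_k=\{(U_jO_j)_{j<k}:\ O_j\in O(2j+1)\}.$$
The next lemma shows that completed bands stay in place while the others are small.

**Lemma 5:** *Let $\dot v=-\nabla E_k(v)+e(t)$ on $[t_0,t_1]$, and put $d=\operatorname{dist}(v,\mathcal F_k)$. If $d(t_0)$ and $\sup|e|$ are below a fixed small constant, then*

$$d(t)\le e^{-c(t-t_0)}d(t_0)+C\sup|e|,\qquad\int_{t_0}^{t_1}(d+|\dot v|)\le C\Big(d(t_0)+\int_{t_0}^{t_1}|e|\Big).\tag{11}$$

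*For small $\delta$, the same holds with $E$ and $\mathcal F^*=\{(A_j^*O_j)_{j\le L}\}$ in place of $E_k$ and $\mathcal F_k$.*

*Proof:* The function $E_k$ is invariant under $A_j\mapsto A_jO_j$, so it suffices to expand it at $(U_j)_{j<k}$. Put $A_j=U_j+h_j$ and $h_{ij}=U_i^\top h_j$. There is no linear term. The quadratic term is
$$\sum_{j<k}\Big(\tfrac{\lambda_j}4|h_{jj}+h_{jj}^\top|^2+\tfrac{\lambda_j}2|(I-\Pi_j)h_j|^2+\tfrac12\sum_{i<k,\,i\ne j}G_{ij}\operatorname{tr}(h_{ij}h_{ji})-\tfrac12\sum_{i\ge k}G_{ij}|h_{ij}|^2\Big).$$
Since $2\operatorname{tr}(h_{ij}h_{ji})\ge-|h_{ij}|^2-|h_{ji}|^2$, this is at least
$$\sum_{j<k}\Big(\tfrac{\lambda_j}4|h_{jj}+h_{jj}^\top|^2+\tfrac{\lambda_j-\mu_j}2|(I-\Pi_j)h_j|^2\Big).$$
By Lemma 1, the form is positive definite on the normal space of $\mathcal F_k$, where each $h_{jj}$ is symmetric. Near $\mathcal F_k$, we therefore have $\dot d\le-cd+|e|$ and $|\dot v|\le Cd+|e|$. These inequalities give (11).

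The function $E\ge0$ vanishes on $\mathcal F^*$. Its Hessian and normal spaces there differ by $O(\delta)$ from those of the case $k=L+1$, so the same argument applies. ∎

We now describe the limiting trajectory. Consider a sequence $\sigma\to\infty$ along which $a(0)$ is bounded and
$$A_\ell(0)=\alpha\xi_\ell,\qquad\alpha=\sigma^{-\kappa+o(1)},\qquad|\xi_\ell|\le C,\qquad U_\ell^\top\xi_\ell\to W_\ell .$$
Define the arrival times

$$T_1=\frac{\log(1/\alpha)}{\lambda_1},\qquad T_\ell=\min\Big\{\frac{\log(1/\alpha)}{\lambda_\ell},\ T_{\ell^+}+\frac{2\log\sigma}{\lambda_\ell}\Big\}\quad(\ell\ge2).\tag{12}$$

The limits $\theta_\ell=\lim T_\ell/\log\sigma$ exist. They increase strictly with $\ell$, by induction, because the $\lambda_\ell$ decrease strictly. Suppose that the limits
$$r_\ell=\lim\alpha e^{\lambda_\ell T_\ell},\qquad r'_\ell=\lim\eta\,e^{\lambda_\ell(T_\ell-T_{\ell^+})}$$
also exist. They lie in $[0,1]$ and weigh the initial condition and the seed, respectively.

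Set $Z_1=W_1$ and define recursively

$$Z_\ell=r_\ell W_\ell+r'_\ell\beta_\ell\int_{\mathbb R}e^{-\lambda_\ell\tau}\,\Gamma_\ell\big(\widetilde X_\ell(\tau)\otimes X_{\ell^+}(\tau)\big)\Gamma_\ell^\top\,d\tau\quad(\ell\ge2),\tag{13}$$

$$X_\ell(\tau)=Z_\ell\big(Z_\ell^\top Z_\ell+e^{-2\lambda_\ell\tau}I\big)^{-1/2},\qquad O_\ell=X_\ell(+\infty).\tag{14}$$

Here $\widetilde X_\ell=X_{\ell^+}$ for even $\ell$, and $\widetilde X_\ell=O_{\ell^-}$ for odd $\ell$. The integral converges because $\lambda_{\ell^+}>\lambda_\ell$. The curve (14) solves $\dot X=\lambda_\ell(X-XX^\top X)$, and $e^{-\lambda_\ell\tau}X_\ell(\tau)\to Z_\ell$ as $\tau\to-\infty$. If $Z_\ell$ is invertible, then $O_\ell$ is its orthogonal polar factor.

**Proposition 1:** *Suppose that all the $Z_\ell$ are invertible. For large $\sigma$, the trajectory stays in a fixed bounded set. There is a constant $C_0$ such that, at time $T=T_L+C_0\log\sigma$,*
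$$A_\ell(T)\to U_\ell O_\ell,\qquad|K_\ell(T)-K_\ell^*|\le C\eta,\qquad|a(T)|\le C\sigma^{-3}.$$

*Proof:* **Step 1: Boundedness.** Consider the region where $|a|\le|a(0)|+1$ and $|A_\ell|^2\le2\ell+3$ for all $\ell$. While the trajectory is in this region, (6) gives

$$|a(t)|\le|a(0)|\,e^{-\sigma^2t/2}+C\sigma^{-3}.\tag{15}$$

By Lemma 1,

$$B_\ell\preceq(\lambda_\ell+C\delta)I-\lambda_\ell K_\ell .\tag{16}$$

Since $|K_\ell|^2\ge|A_\ell|^4/(2\ell+1)$, the derivative of $|A_\ell|^2$ is at most $Ce^{-\sigma^2t/2}$ whenever $|A_\ell|^2\ge2\ell+2$. This bound has integral $o(1)$, so the trajectory never leaves the region. As $T=O(\log\sigma)$, Assumption 2 also yields

$$\int_0^T(|a|+\eta+\delta)\,dt\to0.\tag{17}$$

**Step 2: No band arrives early.** We prove by induction on $\ell$ that

$$m_\ell(t)\le C\min\{1,e^{\lambda_\ell(t-T_\ell)}\},\qquad0\le t\le T.\tag{18}$$

The rates decrease with the degree. Hence (6), (7), and (16) imply that, almost everywhere,
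$$\dot m_\ell\le\big(\lambda_\ell+C(|a|+\eta+\delta)\big)m_\ell+C\Big(\eta\,m_{\ell^+}+\sum_{q=3}^J\sigma^{-q-1}m_{\ell/q}+\sigma^{-J}\Big).$$
Also, $m_\ell(0)\le C\alpha\le Ce^{-\lambda_\ell T_\ell}$ and $\sigma^{-J}=o(\alpha)$. For $\ell=1$, all the $m$-terms equal $m_1$, and (18) follows from (17) and Gronwall's inequality.

For $\ell\ge2$, the forcing involves only indices $j<\ell$. For these, the induction hypothesis and $\lambda_j>\lambda_\ell$ give
$$e^{-\lambda_\ell(t-T_\ell)}m_j(t)\le Ce^{\lambda_\ell(T_\ell-T_j)}e^{-c|t-T_j|}.$$
For $j=\ell^+$, we have $\eta e^{\lambda_\ell(T_\ell-T_j)}\le1$ by (12).

Now let $j=\lceil\ell/q\rceil$ with $q\ge3$, and put $i=\lceil\log_2q\rceil\ge2$. Applying the map $k\mapsto k^+$ to $\ell$ a total of $i$ times leads to an index at most $j$. By (12), the first application lowers $\theta$ by at most $2/\lambda_\ell$, and each later one by strictly less. Thus
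$$\lambda_\ell(\theta_\ell-\theta_j)<2i\le2^{i-1}+2\le q+1,$$
so that $\sigma^{-q-1}e^{\lambda_\ell(T_\ell-T_j)}\to0$. Gronwall's inequality now gives (18).

Put $\Phi_\ell(t)=\eta e^{-\lambda_\ell(t-T_\ell)}F_\ell(x(t))$. The same estimates show that

$$\int_0^Te^{-\lambda_\ell(t-T_\ell)}|e_\ell|\,dt\to0,\qquad|\Phi_1|\le C\eta,\qquad|\Phi_\ell(t)|\le Ce^{-c|t-T_{\ell^+}|}\quad(\ell\ge2).\tag{19}$$

**Step 3: Each band follows (14).** Put $\bar A_j(t)=U_jX_j(t-T_j)$ and $\bar K_j=\bar A_j\bar A_j^\top$. Define
$$\mathcal E(t')=\sup_{t\le t'}\sum_j|A_j-\bar A_j|+\int_0^{t'}\sum_j|K_j-\bar K_j|\,dt .$$
We prove by induction on $k$ that $\mathcal E(T_k+s)\to0$ for every fixed $s$. We write $o_s(1)$ for a quantity that satisfies $\lim_{s\to\infty}\limsup_{\sigma\to\infty}|\cdot|=0$.

*(i) The waiting period.* We first show that

$$\mathcal E(T_k-s)=o_s(1).\tag{20}$$

The bands $j\ge k$ contribute $o_s(1)$, by (14) and (18). This settles the case $k=1$.

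Let $k\ge2$. The induction hypothesis covers all times up to $T_{k-1}+s$. At that time, the bands $j<k$ equal $U_jO_j+o_s(1)$. On $[T_{k-1}+s,T_k-s]$, they obey the system of Lemma 5 with $|e|\le C(m_k^2+\eta+\delta)$. By (17) and (18), the supremum and the integral of $|e|$ are $o_s(1)$.

By (11), these bands therefore move by $o_s(1)$ on this interval, and $\int|K_j-\Pi_j|=o_s(1)$ there. The same holds for $\bar A_j$ and $\bar K_j$, which converge exponentially fast. This proves (20).

*(ii) The seed.* We have $\bar K_jU_k=0$ for $j\ne k$, and the integral of $|\bar K_k|$ up to time $T_k-s$ is $o_s(1)$. Hence (17) and (20) give

$$\int_0^{T_k-s}|B_kU_k-\lambda_kU_k|\,dt=o_s(1).\tag{21}$$

The rescaled band $\zeta(t)=e^{-\lambda_k(t-T_k)}A_k(t)$ is bounded, by (18). It satisfies
$$\dot\zeta=(B_k-\lambda_kI)\zeta+\Phi_k+e^{-\lambda_k(t-T_k)}e_k .$$
Multiplying by $U_k^\top$ and using (19) and (21), we obtain
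$$U_k^\top\zeta(T_k-s)=r_kW_k+\int_0^{T_k-s}U_k^\top\Phi_k\,dt+o_s(1).$$

For $k=1$, the integral tends to zero. For $k\ge2$, substitute $t=T_{k^+}+\tau$. By the induction hypothesis, band $j$ of $x(T_{k^+}+\tau)$ tends to $U_jO_j$ if $j<k^+$, to $U_jX_j(\tau)$ if $j=k^+$, and to zero if $j>k^+$. Also, $a\to0$ at these times. By Lemma 2(ii), (19), and dominated convergence, the integral tends to the second term of (13).

It remains to bound $\nu=|(I-\Pi_k)\zeta|$. The compression of $B_k$ to the range of $I-\Pi_k$ is at most $\mu_k+C\delta$. By Lemma 1,
$$\dot\nu\le-c\nu+C|B_kU_k-\lambda_kU_k|+|\Phi_k|+e^{-\lambda_k(t-T_k)}|e_k| .$$
The initial value is damped out because $T_k\to\infty$. The contribution of $\Phi_k$ tends to zero by (19), since $T_k-T_{k^+}\to\infty$ for $k\ge2$. The other two terms have integral $o_s(1)$. Altogether,

$$e^{\lambda_ks}A_k(T_k-s)=U_kZ_k+o_s(1).\tag{22}$$

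*(iii) The transition.* By the Arzelà–Ascoli theorem, every subsequence of the curves $\tau\mapsto x(T_k+\tau)$ has a further subsequence that converges locally uniformly on $\mathbb R$. The limit $x^\infty$ has $a=0$ and follows the gradient flow of $E^\circ$. Its bands $j>k$ vanish, by (18).

By (20) and (22), as $\tau\to-\infty$,
$$A_j^\infty(\tau)\to U_jO_j\quad(j<k),\qquad e^{-\lambda_k\tau}A_k^\infty(\tau)\to U_kZ_k .$$
Apply Lemma 5 to $x^\infty$, with $|e|\le C|A_k^\infty|^2$, and let $t_0\to-\infty$. This improves the first limit to $A_j^\infty(\tau)=U_jO_j+O(e^{2\lambda_k\tau})$.

The curve
$$\bar x(\tau)=\big(U_1O_1,\dots,U_{k-1}O_{k-1},\,U_kX_k(\tau),\,0,\dots,0\big)$$
follows the same flow. We have just shown that $\Delta(\tau)=|x^\infty(\tau)-\bar x(\tau)|$ is $o(e^{\lambda_k\tau})$ as $\tau\to-\infty$.

At $\bar x(-\infty)$, the Hessian of $E^\circ$ in the bands $j\le k$ is block diagonal. Its block for the bands $j<k$ is positive semidefinite, by the proof of Lemma 5. Its block for band $k$ is $-\sum_{j\ge k}G_{kj}\Pi_j\succeq-\lambda_kI$. Both curves lie within $Ce^{\lambda_k\tau}$ of this point, so
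$$\dot\Delta\le(\lambda_k+Ce^{\lambda_k\tau})\Delta .$$
Integrating from $\tau_0$ and letting $\tau_0\to-\infty$ gives $\Delta\equiv0$.

Thus $x(T_k+\cdot)\to\bar x$ locally uniformly. Together with (20), this gives $\mathcal E(T_k+s_0)=o_s(1)$ for every fixed $s_0$. The left side does not depend on $s$, so it tends to zero. The induction is complete.

**Step 4: Relaxation.** On $[T_L+s,T]$, apply the last assertion of Lemma 5, with $|e|\le C\eta$. The bands move by $o_s(1)$, so $A_\ell(T)\to U_\ell O_\ell$. If $C_0$ is large, their distance to $\mathcal F^*$ at time $T$ is $O(\eta)$. The bound on $a(T)$ follows from (15). ∎

### D. Recovery and the Threshold

Fix $\xi$ and take $\alpha=\sigma^{-\kappa}$. The matrices $W_\ell=U_\ell^\top\xi_\ell$ are independent and standard Gaussian. Each of $r_\ell,r'_\ell$ is 0 or 1, and at least one of the two is 1. For (L3), we argue along an arbitrary sequence of datasets on which the estimates of Appendix B hold. The statements on probabilities then follow from Fatou's lemma in $\xi$.

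Whenever Proposition 1 applies, it gives
$$Q(x(T))\le C\sigma^{-4}+\sigma^{-3}|\Delta M_3(x(T))| .$$
The loss decreases along the flow. By (8), we obtain for all $t\ge T$

$$|a(t)|+|\Delta M_2(x(t))|\le C\sigma^{-1},\qquad|\Delta M_3(x(t))|\le C\big(\sigma^{-1}+|\Delta M_3(x(T))|\big).\tag{23}$$

*Proof of (a):* For $\ell\ge2$, we have $r_\ell=0$ exactly when $\theta_{\ell^+}+2/\lambda_\ell<\kappa/\lambda_\ell$.

- For $\ell=2$, this means that $\kappa>32/5$.
- For $\ell=3$ and $\kappa>32/5$, it is the condition (4).
- For $\ell\ge4$, it holds whenever $\kappa>36/5$, by Lemma 1 and the bound $\theta_{\ell^+}\le\kappa/\lambda_{\ell^+}$.

Since $416/55>36/5$, we get $r_\ell=0$ and $r'_\ell=1$ for all $\ell\ge2$.

Almost surely, $W_1$ is invertible. The flow commutes with $O(3)$, and $D_1(R)=R$. We may therefore transform $\xi$ so that $Z_1=W_1$ is symmetric and positive definite.

Suppose that $Z_j$ is symmetric and positive definite for all $j<\ell$. Then so is each $X_j(\tau)$, and $O_j=I$. A Kronecker product of positive-definite matrices is positive definite, and $\Gamma_\ell$ has full row rank. By (13), $Z_\ell$ is symmetric and positive definite too. Hence every $Z_\ell$ is invertible and every $O_\ell$ is the identity.

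Proposition 1 now gives $x(T)-x^*\to0$. By (23), the first three moment errors tend to zero uniformly for $t\ge T$. By Lemma 4(i) and continuity, the trajectory never again reaches distance $d_0$ from $[x^*]$, and its distance is uniformly $o(1)$. The limit points of a bounded gradient trajectory are critical points. Lemma 4(ii) completes the proof. ∎

*Proof of (b):* If $\kappa\le416/55$, the computation above shows that $r_{\ell_0}=1$ for some $\ell_0\in\{2,3\}$. Choose the $W_\ell$ successively so that $Z_{\ell_0}=-I$, and so that $Z_\ell=I$ for every other $\ell$ with $r_\ell=1$. By induction in (13), each remaining $Z_\ell$ is a nonzero multiple of $I$.

The $Z_\ell$ depend continuously on $(W_j)$ as long as they are invertible. So, on an open set of $\xi$, all of them are invertible, with $\det O_1=1$ and $\det O_{\ell_0}=-1$. This set has positive probability.

By (23), for $t\ge T$ each band $A_\ell(t)$ stays within $o(1)$ of $U_\ell\,O(2\ell+1)$. The sign of $\det U_\ell^\top A_\ell(t)$ therefore remains equal to $\det O_\ell$. On $[x^*]$, these signs are
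$$\det D_\ell(R)=(\det R)^\ell .$$
The two patterns differ for every $R$. Orthogonal matrices of opposite determinants are at distance at least 2, so $\mathrm{err}\ge2-o(1)$.

If $\kappa\le2$, then $r'_\ell=0$ and $Z_\ell=W_\ell$ for all $\ell$. The $L$ determinant signs are then independent and uniform, and only two of their $2^L$ patterns occur on $[x^*]$. ∎

### E. Proofs of the Corollaries

*Proof of Corollary 1:* A direct computation gives $\mathbb E\,\delta^2=N(N+1)\sum_i\tau_i^4$. Given $x^*$, the matrices $U^\top\xi_\ell$ are standard Gaussian. On events of probability arbitrarily close to one, we may thus assume that $\delta\log\sigma\to0$, that $\omega=1+|\xi|=\sigma^{o(1)}$, and that $A_0^*$, $U^\top\xi_\ell$, and $(U_1^\top\xi_1)^{-1}$ are bounded. It suffices to show that every sequence of such outcomes has a subsequence along which recovery eventually succeeds.

The loss is invariant under the orthogonal maps of $\mathbb R^S$ that fix the columns of $x^*$. The columns of $x(t)$ therefore remain in the span of those of $x^*$ and $\xi$. Outside this span, both real and simulated images are independent pure noise, which does not affect the loss. We are thus reduced to a model with a fixed number $2N+2$ of shells.

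In this model, $\xi$ is not bounded, so we first run the flow up to time $t_0=(\log\omega)/\lambda_1=o(\log\sigma)$. Put $B_\ell^0=\sum_jG_{\ell j}K_j^*$. Lemma 3 gives
$$\dot A_\ell=B_\ell^0A_\ell+O\big((|a|+\eta+m_1^2)m_1+\sigma^{-J}\big).$$
As in Step 2, $m_1\le\sigma^{-\kappa+o(1)}$ on $[0,t_0]$. By (15) and variation of constants,
$$A_\ell(t_0)=\sigma^{-\kappa}\big(e^{t_0B_\ell^0}\xi_\ell+o(1)\big).$$

The matrix $B_\ell^0$ vanishes on the orthogonal complement of the range of $U$, and it equals $\sum_jG_{\ell j}\Pi_j+O(\delta)$. Hence $A_\ell(t_0)=\alpha\xi'_\ell$, where $\alpha=\sigma^{-\kappa}\omega$, the $\xi'_\ell$ are bounded, and $U_1^\top\xi'_1=U_1^\top\xi_1+o(1)$.

Pass to a subsequence along which the $U_\ell^\top\xi'_\ell$ converge. The limit $W_1$ is invertible. Since $\kappa>416/55$, we still have $r_\ell=0$ and $r'_\ell=1$ for $\ell\ge2$. The proof of (a) applies from time $t_0$. ∎

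*Proof of Corollary 2:* The filter $\Psi$ commutes with $H_R$. The equalized images therefore follow (2) with $N$ shells, noise level $\sigma$, and volume $\Psi x^*$. The square matrix $\Psi\mathbf A^*$ is orthogonal, so $\delta=0$ and Theorem 1(a) applies. The pseudoinverse of $\Psi$ maps $\Psi\mathbf A^*$ to $\mathbf A^*$ and commutes with the action of $O(3)$. ∎
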